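# Counting Clusters with Bandit Feedback: A Sharp Threshold at √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that cluster the arms of a bandit usually receive the number of clusters as an input. We determine what it costs to estimate this number. Let $K(r)$ be the number of single-linkage clusters formed by $N$ arm means at resolution $r$. We ask for an estimate between $K(cr)-\eta N$ and $K(r)+\eta N$, with no assumption of separation or balance. For noise level $\sigma$, dimension $d\gtrsim\log N$ and small $\eta$, the optimal budget is, up to logarithmic factors,
$$N+\frac{\sigma^2}{r^2}\Big(N+\sqrt d\,\min\Big\{\frac{\sqrt N}{\eta},N\Big\}\Big)\ \text{ if } c>\sqrt2,\qquad N+\frac{\sigma^2}{r^2}N\sqrt d\ \text{ if } 1<c<\sqrt2 .$$
The second quantity is also the cost of recovering the clusters. Counting is therefore up to $\sqrt N$ times cheaper than clustering, but only above $\sqrt2$. We show that the full saving requires adaptive sampling, and that the same threshold governs estimation of the weight of the minimum spanning tree. The upper bounds hold in any separable Hilbert space and need only second moments.

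## 1 Introduction

A cluster analysis often starts by asking how many groups there are. The answer guides the choice of a method, and sometimes it is the quantity of interest, as when one measures the diversity of a population.

The question is harder when items are seen only through noisy and costly measurements. In *clustering with bandit feedback*, each item is an arm with an unknown mean vector, and the learner decides sequentially which arm to measure (Yang et al., 2024; Thuot et al., 2025). This literature studies recovery of the whole partition, generally with the number of groups known. One can always count groups by recovering them. In dimension $d$, however, a test of whether two arms coincide takes order $\sqrt d$ pulls, and recovering many small groups takes order $N\sqrt d$. As far as we know, it was open whether counting can be done at a lower cost.

We study this question for single-linkage clusters, which are defined for every configuration of means. Noisy distances cannot be compared exactly with a threshold $r$, so we allow any answer that is valid at a resolution between $r$ and $cr$, up to an additive error $\eta N$.

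**Our contribution (the optimal budget for counting).** The table gives our results for $\sigma=r$, up to logarithmic factors. Each entry is both an upper and a lower bound.

| Task | Budget |
|---|---|
| Recover the clusters | $N\sqrt d$ |
| Count, $1<c<\sqrt2$ | $N\sqrt d$ |
| Count, $c>\sqrt2$, non-adaptive, $\eta\le\log^{-2}N$ | $N\sqrt d$ |
| Count, $c>\sqrt2$, adaptive, $\eta\ge N^{-1/2}$ | $N+\sqrt{Nd}/\eta$ |

The main step is a way to certify that an arm $q$ is far from an arm $p$ with far fewer than $\sqrt d$ pulls of $q$. A ball of radius $r$ contains only boundedly many points at mutual distance above $cr$ when $c>\sqrt2$, whatever the dimension (Rankin, 1955). If enough such points are closer to $q$ than $p$ is, then $p$ cannot be a neighbor of $q$. This certificate involves only *differences* of squared distances from $q$, and these are cheap to estimate.

Section 2 defines the problem. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 consequences and remaining questions. Proofs are in the appendices.

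**Related work on clustering with bandit feedback.** Yang et al. (2024) obtain the optimal budget for recovery as the error probability vanishes. For $K$ balanced groups at distance $\Delta$, Thuot et al. (2025) obtain the rate $(\sigma^2/\Delta^2)(N+\sqrt{dKN})$ up to logarithms. Chandran et al. (2025, 2026) recover the single-linkage partition with $K$ known, and Kumar et al. (2025) cluster distributions on a large alphabet. Comparing a lightly sampled arm with heavily sampled references is an idea we take from Thuot et al. (2025) and from likelihood-free testing (Gerber and Polyanskiy, 2024). There, the arm is promised to match one of the references. Here, most clusters never get a reference.

**Related work on counting and testing.** Alon et al. (2003) test clusterability of noiseless points. Levi et al. (2013) test whether distributions on $n$ symbols form $k$ clusters with $\tilde O(kn^{2/3})$ samples. Counting components by truncated searches from random vertices is due to Chazelle et al. (2005), and Berenbrink et al. (2014) vary the truncation level. Czumaj and Sohler (2009) estimate the weight of metric spanning trees. With noisy distances, a single neighbor search in these algorithms would already cost $N\sqrt d$. Two of our lower bounds use moment matching, as in the distinct elements problem (Raskhodnikova et al., 2009; Wu and Yang, 2018).

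## 2 Counting Clusters with Bandit Feedback

**Model and clusters.** There are $N\ge2$ arms. A pull of arm $i$ returns an independent, square-integrable vector in a separable Hilbert space, with mean $\mu_i$ and covariance operator $\Sigma_i$. The learner knows $\sigma>0$ and $d\ge1$ such that
$$\|\Sigma_i\|_{\rm op}\le\sigma^2,\qquad \operatorname{tr}(\Sigma_i^2)\le\sigma^4d\qquad\text{for all } i. \tag{1}$$
The basic example is $\mathcal N(\mu_i,\sigma^2I_d)$ on $\mathbb R^d$.

Nonparametric arms fit the model through the kernel reduction of Thuot et al. (2026). After applying a feature map, $\|\mu_i-\mu_j\|$ is the maximum mean discrepancy (Gretton et al., 2012), and $d$ is an effective dimension.

Let $G(r)$ be the graph on $[N]$ that joins $i$ and $j$ when $\|\mu_i-\mu_j\|\le r$. Its connected components are the *$r$-clusters*, and $K(r)$ is their number. The function $K$ is nonincreasing.

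**Sequential algorithms and objective.** An algorithm chooses each pull using earlier observations and private randomness. It stops after $\tau$ pulls and returns $\hat K$. Given $r>0$, $c>1$ and $\eta\in(0,1]$, it is *$\delta$-PAC* if
$$\mathbb P\big(K(cr)-\eta N\le\hat K\le K(r)+\eta N\big)\ge1-\delta \tag{2}$$
in every environment satisfying (1). It has *budget* $T$ if $\tau\le T$ on every run. It is *non-adaptive* if the numbers of pulls, which may be unequal and random, are chosen before any observation.

Constants in $O(\cdot)$ and $\gtrsim$ depend only on $c$. The notation $\tilde O$ also hides powers of the logarithm of the number of arms.

## 3 Counting by Sieving (COUNT)

Fix $c>\sqrt2$. Decreasing $c$ only strengthens (2), so we may write $c^2=2(1+\gamma)$ with $\gamma\in(0,1]$. Assume for now that $\eta\sqrt N>1$. Let $H=2^\ell$ be the smallest power of two with $H\ge\eta\sqrt N$, and set
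$$J=\Big\lceil\frac{12}\gamma\Big\rceil,\quad \kappa=\frac{\gamma}{50(J+1)},\quad u=\frac{400\sigma^2}{\kappa^2r^2},\quad B=\big\lceil8\log(300\,\ell N^{J+2})\big\rceil .$$

**Records and statistics.** A *record of depth $n$* for an arm consists of $2B$ independent averages $(X_b,X'_b)_{b\le B}$, each of $n$ pulls. For two records $X,Y$, the quantity
$$U_b(X,Y)=\langle X_b-Y_b,\;X'_b-Y'_b\rangle$$
is an unbiased estimate of the squared distance between their means.

For each *level* $t\in\{1,2,4,\dots,H\}$, arm $i$ has two records:

- a light record $X_i^t$ of depth $\lceil u\max(1,\sqrt d/t)\rceil$;
- a heavy record $Y_i^t$ of depth $\lceil ut\sqrt d\rceil$.

A record is drawn only when first needed, and is then stored. For arms $p,q$ and a set $S$ of $J$ arms, put $\bar Y=(Y^H_p+\sum_{a\in S}Y_a^t)/(J+1)$. Taking medians over $b\le B$, define
$$V(p,q)=\operatorname{med}U_b(X^1_p,X^1_q),\qquad D_t(q,p)=\operatorname{med}U_b(X_q^t,Y_p^H),$$
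$$\hat\Gamma_t(q,p,S)=\operatorname{med}\big[U_b(X_q^t,Y_p^H)-U_b(X_q^t,\bar Y)\big].$$
The last statistic estimates
$$\Gamma(q,p,S)=\|\mu_q-\mu_p\|^2-\|\mu_q-\bar\mu\|^2,\qquad \bar\mu=\frac{\mu_p+\sum_{a\in S}\mu_a}{J+1},$$
which is a lower bound on $\|\mu_q-\mu_p\|^2$. The term that is quadratic in the noise of $q$ cancels in $\hat\Gamma_t$. This is why a light record of $q$ suffices.

Let $\hat G$ be the graph that joins $p\ne q$ when $V(p,q)\le(1+2\kappa)r^2$. The algorithm examines only a small part of it.

*Overview of SIEVE (neighbor search).* For each level $t\ge2$, draw once a uniformly random set $A_t$ of $\lceil N/(tH)\rceil$ arms, called *anchors*. As in successive halving (Karnin et al., 2013), candidates that survive a level receive more pulls. They are also tested against more anchors.

> **Algorithm 1: SIEVE$(p)$**
> 1. Set $\mathcal L_H(p)=[N]$.
> 2. For $t=H,H/2,\dots,2$, let $\mathcal L_{t/2}(p)$ consist of those $q\in\mathcal L_t(p)$ that pass both tests:
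>    - (a) $D_t(q,p)\le2tr^2$;
>    - (b) $\hat\Gamma_t(q,p,S)\le(1+\gamma/4)r^2$ for every $S\subseteq A_t$ of size $J$.
> 3. Return the arms of $\mathcal L_1(p)$ that are adjacent to $p$ in $\hat G$.

*Overview of COUNT (main procedure).* The cost of running SIEVE on all arms of a set $C$ is measured by its *weight*
$$\omega(C)=|C|+\sum_{t<H}\frac1{tH}\Big|\bigcup_{p\in C}\mathcal L_t(p)\Big|,$$
where the sum is over levels. A *search with limit $w$* is a breadth-first search that finds neighbors with SIEVE. It keeps a running value of $\omega$, updated whenever it starts to process an arm or adds an arm to a list. It aborts, before drawing further records, as soon as this value exceeds $w$.

Set $\lambda=\lceil\max\{2J,8\log(100N\ell)\}\rceil$ and $W=N(1+2\lambda\ell)$. Let $j_*$ be the least integer with $2^{j_*}\ge2W/(\eta N)$, and put
$$b_j=2^{1-j}W,\qquad a_j=\Big\lceil\frac{16(j_*+1)^2b_j}{\eta^2N}\Big\rceil .$$

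> **Algorithm 2: COUNT**
> 1. For each $j=0,\dots,j_*$, run $a_j$ searches with limit $2^j$ from independent uniform arms.
> 2. Give a search the score $N/|C|$ if it finishes with a set $C$ of weight in $(2^{j-1},2^j]$, and $0$ otherwise. Let $\hat k_j$ be the average score.
> 3. Return $\hat K=\sum_{j=0}^{j_*}\min(\hat k_j,b_j)$.

We will show that the $cr$-clusters have total weight at most $W$. The components of $\hat G$ can have much larger total weight, because many of them may share the same long lists. The caps $b_j$ deal with this. They limit the variance, and when a cap is active the count is already at least $K(cr)$.

**Theorem 1 (upper bounds).** *Let $\delta\in(0,1/3]$. For $c>\sqrt2$, there is a $\delta$-PAC algorithm with budget*
$$O\bigg(\log^6(2N)\,\log\frac1\delta\cdot\Big[N+\frac{\sigma^2}{r^2}\Big(N+\sqrt d\min\Big\{\frac{\sqrt N}\eta,N\Big\}\Big)\Big]\bigg).$$
*For every $c>1$, uniform sampling with budget $O\big(N(1+\sigma^2\sqrt d/r^2)\log(N/\delta)\big)$ finds a graph between $G(r)$ and $G(cr)$ with probability at least $1-\delta$. In particular, it achieves (2) with $\eta=0$.*

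When $\eta\sqrt N>1$, the first algorithm is the median of $O(\log(1/\delta))$ independent runs of COUNT. Otherwise it is uniform sampling.

In units of $\sigma^2\sqrt d/r^2$, the anchors cost about $N/H$ and the searches about $H/\eta^2$. Our choice of $H$ balances the two.

**Computational complexity.** COUNT uses the observations only through inner products. For fixed $c$, its running time is polynomial in $N$ and the budget. The exponent grows as $c\downarrow\sqrt2$, since test (b) enumerates subsets of size $J$.

## 4 Lower bounds

The following bounds hold already for Gaussian arms $\mathcal N(\mu_i,\sigma^2I_d)$ in $\mathbb R^d$. In both theorems, $\eta_0>0$ is a universal constant and $C_c$ is a large constant depending on $c$.

**Theorem 2 (adaptive algorithms).** *Let $c>1$, $\eta\le\eta_0$, $N\ge C_c$ and $d\ge C_c\log N$. The budget $T$ of every $\frac13$-PAC algorithm satisfies:*

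1. $T\gtrsim(\sigma^2/r^2)\sqrt d\,\min\{\sqrt N/\eta,N\}$;
2. $T\gtrsim N(1+\sigma^2/r^2)/\log^7N$;
3. *if $c<\sqrt2$, then* $T\gtrsim N(1+\sigma^2\sqrt d/r^2)$.

Parts 1 and 2 match the first bound of Theorem 1 in $N,d,\eta$ and $\sigma/r$, up to logarithms. With $\eta=N^{-1/2}$, they also give the cost of recovering the clusters.

Part 3 matches the second bound. Nearly orthogonal means of norm about $r$ are about $\sqrt2\,r$ apart, and a single arm at the origin connects them all. Below $\sqrt2$, the learner must detect that arm.

**Theorem 3 (non-adaptive algorithms).** *Under the assumptions of Theorem 2, let $\eta\ge\log^{-2}N$. Every non-adaptive $\frac13$-PAC algorithm has budget*
$$T\gtrsim\frac{\sigma^2}{r^2}\,\eta\,N^{1-C\sqrt\eta}\sqrt d,$$
*where $C$ is universal. Consequently $T\gtrsim(\sigma^2/r^2)N\sqrt d/\log^2N$ for all $\eta\le\log^{-2}N$.*

For example, take $c=2$, $d=N$, $\sigma=r$ and $\eta=\log^{-2}N$. Up to logarithms, the optimal budget is $N$ with adaptivity and $N^{3/2}$ without it.

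## 5 Discussion

**Weight of the minimum spanning tree.** The minimum spanning tree of the means has weight $M=\int_0^\infty(K(r)-1)\,dr$. This is also the sum of the merge heights in the single-linkage dendrogram. Combining resolutions gives a purely multiplicative guarantee.

**Corollary 4.** *Suppose the learner knows $\bar r>0$ with $M\ge N\bar r$, and must return $\hat M\in[M/c,M]$ with probability at least $2/3$. For $c>\sqrt2$, a budget of $\tilde O\big(N+(\sigma^2/\bar r^2)(N+\sqrt{Nd})\big)$ suffices. For $1<c<\sqrt2$, with $N,d$ as in Theorem 2, the budget must satisfy $T\gtrsim(\sigma^2/\bar r^2)N\sqrt d$.*

**Separated groups of identical arms.** An error of $\eta N$ is uninformative when there are few clusters. In the usual model of bandit clustering, subsampling removes the dependence on $N$.

**Corollary 5.** *Suppose the means take $K$ values at mutual distance at least $\Delta$, each shared by at least $N/k$ arms, with $\Delta$ and $k$ known. Then $K$ can be estimated within $\eta k$, with probability at least $2/3$, using $\operatorname{polylog}(2k)\cdot\big[k+(\sigma^2/\Delta^2)(k+\sqrt{kd}/\eta)\big]$ pulls.*

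Clustering the subsample instead would give a term $k\sqrt d$ in place of $\sqrt{kd}/\eta$.

**Remaining questions.** We have not optimized the logarithms, and we do not settle the case $c=\sqrt2$. For constant $\eta$, Theorem 3 leaves a gap of $N^{C\sqrt\eta}$ in the non-adaptive budget. We also do not know how few rounds of adaptivity suffice.

## Appendix A. Proofs of the upper bounds

Imagine that all records are drawn in advance, and that the algorithm pays only for those it reads. The lists $\mathcal L_t(p)$, the weight $\omega$ and the graph $\hat G$ are then defined for all arms. They are independent of the starting points of the searches.

### A.1 Proof of Theorem 1

The following lemma, proved in Appendix A.2, collects what we need about SIEVE.

**Lemma 6.** *With probability at least $0.98$ over records and anchors:*

1. $G(r)\subseteq\hat G\subseteq G(cr)$;
2. *for every $p$, SIEVE$(p)$ returns exactly the neighbors of $p$ in $\hat G$;*
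3. *the weights of the $cr$-clusters sum to at most $W$.*

In steps (i) and (ii), we condition on records and anchors with these properties.

**(i) A valid target.** Let $k_j$ be the number of components of $\hat G$ with weight in $(2^{j-1},2^j]$, and put $K_*=\sum_{j=0}^{j_*}\min(k_j,b_j)$. We claim that
$$K(cr)-\eta N/2\le K_*\le K(r). \tag{3}$$
The upper bound holds because $G(r)\subseteq\hat G$.

For the lower bound, at most $2^{-i}W$ of the $cr$-clusters have weight above $2^i$. Every other $cr$-cluster contains a component of $\hat G$ of weight at most $2^i$, since $\omega$ is monotone under inclusion. Hence
$$K(cr)\le\sum_{j=0}^{i}k_j+2^{-i}W\qquad(-1\le i\le j_*).$$
If $k_j>b_j$ for some $j\le j_*$, let $i+1$ be the first such index. Since $b_{i+1}=2^{-i}W$, the right side is at most $K_*$. Otherwise take $i=j_*$ and use $2^{-j_*}W\le\eta N/2$. This proves (3).

**(ii) Estimation error.** A search with limit $2^j$ started in a component $C$ finishes exactly when $\omega(C)\le2^j$, and it then returns $C$. Its score lies in $[0,N]$ and has mean $k_j$. Thus $\mathbb E(\hat k_j-k_j)^2\le Nk_j/a_j$.

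Let $e_j=\min(\hat k_j,b_j)-\min(k_j,b_j)$. If $k_j\le b_j$, then $|e_j|\le|\hat k_j-k_j|$. If $k_j>b_j$, then
$$|e_j|=(b_j-\hat k_j)_+\le\frac{b_j}{k_j}\,|\hat k_j-k_j| .$$
In both cases $\mathbb Ee_j^2\le Nb_j/a_j\le\eta^2N^2/(16(j_*+1)^2)$.

Minkowski's inequality gives $\|\hat K-K_*\|_{L^2}\le\eta N/4$. So $|\hat K-K_*|\le\eta N/2$ with probability at least $3/4$. With (3) and Lemma 6, one run succeeds with probability at least $0.73$. The valid answers form an interval, so the median of $O(\log(1/\delta))$ independent runs is $\delta$-PAC.

**(iii) Budget.** This step holds on every run. A record of depth $n$ costs $2Bn$ pulls, and there are $2(\ell+1)N$ records. Each has depth at most $1+u+xu\sqrt d$, where $x=1/t$ for a light record and $x=t$ for a heavy record at level $t$. We sum $x$ over the records that are read.

- Light records at level $H$ contribute at most $N/H$.
- Anchors contribute at most $\sum_{t\ge2}t\lceil N/(tH)\rceil\le\ell N/H+2H$.
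- A search contributes at most $H+1$ per processed arm, and $1/t$ per distinct arm listed at a level $t<H$. With limit $w$, this is at most $2Hw$.

The limits of all searches sum to
$$\sum_ja_j2^j\le\frac{32(j_*+1)^3W}{\eta^2N}+2^{j_*+1}=O\Big(\frac{\log^5(2N)}{\eta^2}\Big),$$
because $\ell$, $\lambda$ and $j_*$ are $O(\log(2N))$. Since $\eta\sqrt N\le H<2\eta\sqrt N$, the sum of the $x$ is $O(\log^5(2N)\sqrt N/\eta)$. Finally $B=O(\log(2N))$ and $u=O(\sigma^2/r^2)$, which gives the stated budget.

**(iv) Uniform sampling.** For any $c>1$, take instead $\kappa=\min(1,c^2-1)/5$, the corresponding $u$, and $B=\lceil8\log(N^2/\delta)\rceil$. Draw every $X_i^1$ and return $\hat G$. By Lemma 7 below, (4) holds for all pairs with probability at least $1-\delta$. The first step of Appendix A.2 then gives $G(r)\subseteq\hat G\subseteq G(cr)$. This also covers the case $\eta\sqrt N\le1$. ∎

### A.2 Proof of Lemma 6

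Write $x=\|\mu_q-\mu_p\|$ and $v=\bar\mu-\mu_p$.

**Lemma 7.** *For fixed $p,q,S,t$ and any $\kappa\in(0,1)$, each of the following fails with probability at most $e^{-B/8}$:*
$$|V(p,q)-x^2|\le\kappa(r^2+x^2), \tag{4}$$
$$|D_t(q,p)-x^2|\le\kappa(tr^2+x^2), \tag{5}$$
$$|\hat\Gamma_t(q,p,S)-\Gamma(q,p,S)|\le\kappa\big(r^2+\|v\|^2+x^2/t\big). \tag{6}$$

We need at most $3\ell N^{J+2}$ of these inequalities. They all hold with probability at least $0.99$, and we work on that event.

**The graph $\hat G$.** If $x\le r$, then (4) gives $V\le(1+2\kappa)r^2$. Conversely, an edge of $\hat G$ satisfies $(1-\kappa)x^2\le(1+3\kappa)r^2$. Since $\kappa\le1/5$, it satisfies
$$x^2\le(1+5\kappa)r^2\le c^2r^2. \tag{7}$$

**Neighbors survive.** By (5), any $q$ that passes test (a) has $x^2\le3tr^2$. For such $q$, (6) gives
$$|\hat\Gamma_t-\Gamma|\le\kappa(4r^2+\|v\|^2). \tag{8}$$
Let $q$ be adjacent to $p$ in $\hat G$. It passes test (a) by (5) and (7). Moreover $\Gamma=2\langle\mu_q-\mu_p,v\rangle-\|v\|^2$, so for every $S$,
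$$\hat\Gamma_t\le2x\|v\|-(1-\kappa)\|v\|^2+4\kappa r^2\le\frac{x^2}{1-\kappa}+4\kappa r^2\le(1+11\kappa)r^2 .$$
As $11\kappa\le\gamma/4$, it also passes test (b). This proves part 2.

**Spread-out anchors eliminate a candidate.** Suppose $S\subseteq A_t$ consists of $J$ arms from different $cr$-clusters, and $\|\mu_q-\mu_a\|\le x$ for all $a\in S$. We show that $q\notin\mathcal L_{t/2}(p)$.

Let $y_0=\mu_p$, let $y_1,\dots,y_J$ be the means of the arms in $S$, and put $s^2=\frac1{J+1}\sum_i\|y_i-\bar\mu\|^2$. Then
$$s^2=\frac{\sum_{i,i'}\|y_i-y_{i'}\|^2}{2(J+1)^2}\ge\frac{J(J-1)}{(J+1)^2}(1+\gamma)r^2\ge\Big(1-\frac\gamma4\Big)(1+\gamma)r^2\ge\Big(1+\frac\gamma2\Big)r^2 .$$
This is where $c>\sqrt2$ is used. Also,
$$\|\mu_q-\bar\mu\|^2=\frac1{J+1}\sum_i\|\mu_q-y_i\|^2-s^2\le x^2-s^2,$$
so $\Gamma\ge s^2$. Finally $\|v\|^2\le(J+1)s^2$. If $q$ passes test (a), then (8) yields
$$\hat\Gamma_t\ge(1-\gamma/50)s^2-4\kappa r^2>(1+\gamma/4)r^2,$$
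and $q$ fails test (b).

**Total weight.** Fix $q$ and $t\ge2$. In each $cr$-cluster, choose a representative whose mean is closest to $\mu_q$. Order the clusters by this distance.

Suppose there are more than $\lambda tH$ clusters. The number of anchors of $A_t$ among the first $\lambda tH$ representatives is hypergeometric, with mean at least $\lambda\ge2J$. Chernoff's bound applies to sampling without replacement (Hoeffding, 1963), so this number is below $J$ with probability at most $e^{-\lambda/8}$. Otherwise, the previous step shows that $q\notin\mathcal L_{t/2}(p)$ for every $p$ outside the first $\lambda tH$ clusters.

A union bound over $q$ and $t$ costs $N\ell e^{-\lambda/8}\le0.01$. On the remaining event, each $q$ is listed at level $t/2$ by at most $\lambda tH$ clusters. This is trivially true if there are no more clusters than that. Level $t/2$ therefore contributes at most
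$$\frac{N\lambda tH}{(t/2)H}=2\lambda N$$
to the total weight. Summing over the $\ell$ levels and adding the cluster sizes proves part 3. ∎

### A.3 Concentration inequalities: proof of Lemma 7

Let $\xi,\zeta'$ be independent centered averages of $n$ and $n'$ pulls. For any fixed vector $h$, assumption (1) and the bound $\operatorname{tr}(\Sigma_i\Sigma_j)\le\sigma^4d$ give
$$\|\langle h,\xi\rangle\|_{L^2}\le\frac{\sigma\|h\|}{\sqrt n},\qquad\|\langle\xi,\zeta'\rangle\|_{L^2}\le\frac{\sigma^2\sqrt d}{\sqrt{nn'}} .$$
By Minkowski's inequality, these bounds extend to convex combinations of averages of at least these depths.

Put $\epsilon=\kappa/20$, so that $\sigma^2/u=\epsilon^2r^2$. At level $t$, the bounds become:

- a linear term has $L^2$ norm at most $\epsilon r\|h\|$ for a light record, and $\epsilon r\|h\|/\sqrt t$ for a heavy one;
- a bilinear term has norm at most $t\epsilon^2r^2$ if both records are light, and $\epsilon^2r^2$ otherwise.

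Let $\xi,\zeta,\chi$ be the noises of $X^t_q,Y^H_p,\bar Y$ in block $b$, with primes for the independent second averages. Then
$$U_b(X_q^t,Y_p^H)-x^2=\langle\mu_q-\mu_p,\ \xi+\xi'-\zeta-\zeta'\rangle+\langle\xi-\zeta,\xi'-\zeta'\rangle .$$
Its $L^2$ norm is at most $4\epsilon rx+4t\epsilon^2r^2\le6\epsilon(tr^2+x^2)$. The same computation with $t=1$ applies to $V$.

The error of block $b$ in $\hat\Gamma_t$ is
$$\langle v,\xi+\xi'\rangle-\langle\mu_q-\mu_p,\zeta+\zeta'\rangle+\langle\mu_q-\bar\mu,\chi+\chi'\rangle+\langle\xi,\chi'-\zeta'\rangle+\langle\chi-\zeta,\xi'\rangle+\langle\zeta,\zeta'\rangle-\langle\chi,\chi'\rangle .$$
The term $\langle\xi,\xi'\rangle$ has canceled. Since $\|\mu_q-\bar\mu\|\le x+\|v\|$, the $L^2$ norm is at most
$$4\epsilon r\|v\|+\frac{4\epsilon rx}{\sqrt t}+6\epsilon^2r^2\le10\epsilon\Big(r^2+\|v\|^2+\frac{x^2}t\Big).$$
By Chebyshev's inequality, each block violates the relevant bound with probability at most $1/4$. The blocks are independent, so Hoeffding's inequality bounds the failure probability of the median by $e^{-B/8}$. ∎

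### A.4 Proofs of the corollaries

*Corollary 4, upper bound.* Fix $c'\in(\sqrt2,c)$ and $\epsilon\in(0,1)$ with $(1/c'-2\epsilon)/(1+2\epsilon)\ge1/c$. Let $r_j=\epsilon\bar r(1+\epsilon)^j$, and let $j_1=O(\log(2N))$ be the first index with $r_{j_1}\ge\bar rN^{1/4}$. Define a function $k$ as follows.

- On $[0,r_0)$, set $k=1$.
- On $[r_j,r_{j+1})$ with $j<j_1$, use the estimate of Theorem 1 with parameters $r_j$, $c'$, $\eta_j=\min\{1,\bar r/(j_1r_j)\}$ and $\delta=1/(6j_1)$.
- For $r\ge r_{j_1}$, use one uniform sample at resolution $r_{j_1}$ with $\delta=1/6$. Inequality (4) then holds for all larger $r$ as well. Thresholding $V$ at $(1+2\kappa)r^2$ gives a component count $k(r)\in[K(c'r),K(r)]$.

With probability at least $2/3$, the function $k(r)$ lies between $K(c'r)$ and $K(r/(1+\epsilon))$ up to additive errors. These errors integrate to at most $\epsilon N\bar r\le\epsilon M$ on each of the first two ranges, and the first range has no upward error. Hence
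$$(1/c'-2\epsilon)M\le\int_0^\infty(k(r)-1)\,dr\le(1+2\epsilon)M .$$
Return the integral divided by $1+2\epsilon$.

For the budget, $r_j^{-2}=O(\bar r^{-2})$ and $r_j^{-2}\eta_j^{-1}=O(j_1\bar r^{-2})$. The uniform sample costs $\tilde O(N+\sigma^2\sqrt{Nd}/\bar r^2)$. The lower bound is proved in Appendix B.3. ∎

*Corollary 5.* Draw $N'=\lceil k\log(20k)\rceil$ arms uniformly with replacement. All groups appear with probability at least $0.95$. Apply Theorem 1 to these arms with $r=\Delta/3$, $c=2$, $\delta=1/4$ and accuracy $\eta k/N'$. ∎

## Appendix B. Proofs of the lower bounds

Rescale so that $\sigma=1$. Call two priors on the means *separated* if, for some number $y$,

- $K(cr)>y+\eta N$ with probability at least $0.96$ under prior 0, and
- $K(r)<y-\eta N$ with probability at least $0.96$ under prior 1.

The laws of the transcript of a $\frac13$-PAC algorithm under separated priors have total variation distance at least $2(2/3-0.04)-1>1/4$. We use two lemmas, proved in Appendix B.5.

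**Lemma 8.** *Let $\theta_1,\dots,\theta_N$ be independent $\mathcal N(0,(\rho^2/d)I_d)$ vectors, and let $\beta\in(0,1)$.*

1. *If $d\ge8\beta^{-2}\log(200N^2)$, then with probability at least $0.99$ all norms lie in $(1\pm\beta)\rho$ and all pairwise distances lie in $(1\pm\beta)\sqrt2\rho$.*
2. *The laws of $n$ pulls of an arm with mean $0$, and of an arm with random mean $\theta_1$, are at $L^1$ distance at most $n\rho^2/\sqrt d$.*

Except in Appendix B.3, we take $\rho=2cr$ and $\beta=1/4$. Norms then lie in $(cr,3cr)$ and pairwise distances exceed $cr$. In those constructions, both $K(r)$ and $K(cr)$ equal the number of distinct means.

**Lemma 9.** *There is a universal $\beta_0\in(0,1]$ with the following property. For every integer $m\ge2$ and $L=m^2$, there are laws $\pi_0,\pi_1$ on $\{0,\dots,L\}$ with equal moments up to order $m$, with mean at most $1/\beta_0$, and with $\pi_0(0)=0$ and $\pi_1(0)\ge\beta_0$.*

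*Moreover, draw $z\sim\pi_h$ and a uniform string $b\in\{0,1\}^L$ with $z$ ones. If laws $P_i^0,P_i^1$ satisfy $\|P_i^1-P_i^0\|_1\le\alpha_i$, then the mixtures $\mathbb E\bigotimes_iP_i^{b_i}$ for $h=0,1$ are at $L^1$ distance at most*
$$\sum_{S\subseteq[L],\,|S|>m}\ \prod_{i\in S}\alpha_i. \tag{9}$$

### B.1 Proof of Theorem 2, part 1

**The priors.** Put $a=\rho^2/d$ and $\epsilon=7\eta+13/\sqrt N$, which is at most $1/4$ by our assumptions. Draw a uniform perfect matching $\mathcal M$ of the first $2\lfloor N/2\rfloor$ arms. Give its edges independent bits $b_e$, with mean $1/2$ under prior 0 and $1/2+\epsilon$ under prior 1.

The endpoints of $e$ share one $\mathcal N(0,aI)$ mean if $b_e=1$. All other arms get independent $\mathcal N(0,aI)$ means. There are $N-\sum_eb_e$ distinct means, so Hoeffding's inequality and Lemma 8 show that the priors are separated. All expectations below are under prior 0.

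**Conditioning on the matching.** For arms $i,j$, let $\Lambda_{ij}$ be the likelihood ratio of their observations under a shared mean against independent means. Put $m_e=(\Lambda_e-1)/(\Lambda_e+1)$.

Given $\mathcal M$, the sampling rule cancels from the likelihood ratio of the two priors, which equals $\prod_e(1+2\epsilon m_e)$. Also, $m_e$ is the posterior mean of $2b_e-1$, so $\mathbb E[m_e\mid\mathcal M]=0$. By joint convexity and the inequality $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the divergence between the transcript laws satisfies
$$\mathrm{KL}\le4\epsilon^2\,\mathbb E\sum_{e\in\mathcal M}m_e^2 .$$
Let $q_0,q_1$ be the transcript densities given $\mathcal M$ and $b_e=0,1$. Then $q_1/q_0=\Lambda_e$, and
$$\mathbb E[m_e^2\mid\mathcal M]=\int\frac{(q_1-q_0)^2}{2(q_0+q_1)}\le\int(\sqrt{q_1}-\sqrt{q_0})^2\le\mathrm{KL}(q_0\|q_1)=2\,\mathbb E\big[-\mathbf 1_{\{b_e=0\}}\log\Lambda_e\mid\mathcal M\big].$$

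Let $F$ be the set of endpoints of edges with $b_e=0$. Given $F$ and the other edges, the matching within $F$ is uniform and independent of the transcript. Therefore
$$\mathrm{KL}\le8\epsilon^2\,\mathbb E\Big[\frac{\mathbf 1_{\{|F|\ge2\}}}{|F|-1}\sum_{\{i,j\}\subseteq F}(-\log\Lambda_{ij})\Big]. \tag{10}$$

**Summing over pairs.** Condition on $F$ and the other edges. Let arm $i$ receive $n_i$ pulls, with sum $S_i$. A posteriori, the means in $F$ are independent Gaussians, with centers $\hat\mu_i=aS_i/(1+an_i)$ and covariances $aI/(1+an_i)$. Hence, for distinct $i,j\in F$,
$$\mathbb E\langle\hat\mu_i,\hat\mu_j\rangle=0,\qquad\mathbb E\|\hat\mu_i\|^2=da-\mathbb E\frac{da}{1+an_i}\le da^2\,\mathbb En_i .$$

Relative to pure noise, $n$ observations with sum $S$ have marginal likelihood $(1+an)^{-d/2}\exp\{a\|S\|^2/(2(1+an))\}$. With $D=1+an_i+an_j$, this gives
$$-\log\Lambda_{ij}=\frac d2\log\frac D{(1+an_i)(1+an_j)}+\frac{(1+an_i)n_j\|\hat\mu_i\|^2+(1+an_j)n_i\|\hat\mu_j\|^2}{2D}-\Big(\frac1a+\frac{an_in_j}D\Big)\langle\hat\mu_i,\hat\mu_j\rangle .$$
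The first term is nonpositive, and $an_in_j/D\le\min(n_i,n_j)$. It follows that
$$\mathbb E[-\log\Lambda_{ij}]\le\mathbb E\big[n_j\|\hat\mu_i\|^2+n_i\|\hat\mu_j\|^2\big].$$
The sum over pairs is thus at most $T\sum_{i\in F}\mathbb E\|\hat\mu_i\|^2\le da^2T^2$.

Finally, $|F|=2Z$ with $Z\sim\mathrm{Bin}(\lfloor N/2\rfloor,1/2)$. The prefactor in (10) is at most $2/(Z+1)$, whose mean is at most $8/N$. So
$$\mathrm{KL}\le\frac{64\epsilon^2\rho^4T^2}{Nd}.$$
Pinsker's inequality requires $\mathrm{KL}\ge1/8$, which gives $T\gtrsim\sqrt{Nd}/(\epsilon r^2)$. ∎

### B.2 Proof of Theorem 2, part 2

**The priors.** Take $m=\lceil2\log_2N\rceil$ in Lemma 9, and let $N'=\lfloor\beta_0N/4\rfloor$. By Lemma 8, fix $N'$ points with norms in $(cr,3cr)$ and mutual distances above $cr$.

Under prior $h$, draw independent $z_1,\dots,z_{N'}\sim\pi_h$ and place $z_j$ arms at point $j$. Place the remaining arms at $0$, and permute the arms uniformly.

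The sum $Z=\sum_jz_j$ has the same mean under both priors. This mean is at most $N/4$, and the variance is at most $NL/4$. So $Z\le N/2$ with probability $1-o(1)$, and we define the means arbitrarily otherwise. With probability $1-o(1)$, there are $1+N'$ distinct means under prior 0, and at most $1+(1-\beta_0/2)N'$ under prior 1. The priors are separated when $\eta_0$ is small.

**Reduction to noiseless sampling.** We use a two-phase simulation in the spirit of Feige et al. (1994). For a small universal $c_1\le1/16$, set
$$\alpha=\frac{c_1}L,\qquad n=\Big\lfloor\frac{\alpha^2}{144c^2r^2\log N}\Big\rfloor .$$
Suppose that $T\le\alpha N(n+1)$.

Let $P_\theta$ be the law of the first $n$ pulls of an arm with mean $\theta$. Under $P_0$, the variable $\log(dP_\theta/dP_0)$ is Gaussian, with variance $s^2=n\|\theta\|^2\le\alpha^2/(16\log N)$ and mean $-s^2/2$. Thus $P_0(dP_\theta/dP_0<1-\alpha)\le N^{-2}$. Normalizing the positive part of $P_\theta-(1-\alpha)P_0$ gives a law $R_\theta$ with
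$$\mathrm{TV}\big(P_\theta,\ (1-\alpha)P_0+\alpha R_\theta\big)\le N^{-2}.$$

Up to total variation $1/N$, we can therefore simulate the algorithm as follows. For each arm, with probability $\alpha$, look up its mean and draw its first $n$ pulls from $R_\theta$. Otherwise draw them from $P_0$. Also look up every arm that is pulled more than $n$ times. There are at most $\alpha N$ arms of this last kind, so at most $3\alpha N$ look-ups occur with probability $1-o(1)$.

Because the arms were permuted uniformly, the look-ups return draws without replacement from the multiset of means. Such draws can be supplied by a sample that keeps each arm independently with probability $4\alpha$, since this sample has at least $3\alpha N$ elements with probability $1-o(1)$. It remains to compare the counts of this sample under the two priors.

**Comparing the counts.** The counts at the $N'$ points are independent, each with law $\mathrm{Bin}(z_j,4\alpha)$ given $z_j$. Apply (9) with $P_i^0=\delta_0$ and $P_i^1=\mathrm{Ber}(4\alpha)$. The two laws of one count differ by at most $\sum_{k>m}(8\alpha L)^k\le2^{-m}\le N^{-2}$.

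Given the $z_j$, the count at $0$ is an independent $\mathrm{Bin}(N-Z,4\alpha)$ variable. Replace it by $\mathrm{Bin}(\lfloor N-\mathbb EZ\rfloor,4\alpha)$, which does not depend on the prior. By unimodality, adding one trial changes a binomial law in total variation by $4\alpha$ times its largest atom. With at least $N/2$ trials, this is $O(\sqrt{\alpha/N})$. The replacement therefore costs
$$O\big(\sqrt{\alpha/N}\,(1+\sqrt{NL})\big)+o(1)=O(\sqrt{c_1})+o(1).$$
For small $c_1$ and large $N$, the total distance is below $1/4$, a contradiction. Hence $T>\alpha N(n+1)\gtrsim N(1+r^{-2})/\log^7N$. ∎

### B.3 Proof of Theorem 2, part 3

Choose $\beta\le1/2$ with $\sqrt2(1-\beta)/(1+\beta)>c$, and let $\rho=r/(1+\beta)$. Under prior 0, the means are the vectors $\theta_i$ of Lemma 8. Under prior 1, the mean of a uniformly chosen arm $I$ is replaced by $0$. With probability at least $0.99$, we have $K(cr)=N$ in the first case and $K(r)=1$ in the second.

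Let $n=\lfloor10T/N\rfloor$. Under prior 0, the index $I$ is independent of the run. Arm $I$ is therefore pulled more than $n$ times with probability at most $1/10$. Couple its first $n$ pulls using Lemma 8, and couple the other arms identically. This gives
$$\frac14\le\frac1{10}+\frac{n\rho^2}{\sqrt d}.$$
So $n\ge\max\{1,0.15\sqrt d/\rho^2\}$, and $T\ge Nn/10$. ∎

For the lower bound of Corollary 4, use the same priors with $\rho=4\bar r$. With probability at least $0.99$, prior 0 gives $M\ge(N-1)(1-\beta)\sqrt2\rho$, and prior 1 gives $N\bar r\le M\le(N-1)(1+\beta)\rho$. The ratio exceeds $c$, so the estimate distinguishes the priors and the same bound applies.

### B.4 Proof of Theorem 3

Take $m=\lfloor\sqrt{\beta_0/(8\eta)}\rfloor$, which is at least $2$ for small $\eta_0$. Then $L=m^2\le\log^2N$. Use a uniform permutation to form $\lfloor N/L\rfloor$ groups of $L$ arms. Give the groups fixed centers at mutual distance at least $7cr$, and put any leftover arms at one further such center.

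Under prior $h$, each group independently draws $z\sim\pi_h$ and places a uniform subset of $z$ of its arms at its center. Every other arm $i$ of the group has mean equal to the center plus $\theta_i$.

A group has $L-z+\mathbf 1_{\{z>0\}}$ distinct means. The expected totals under the two priors differ by at least $\beta_0N/(2L)\ge4\eta N$. Their standard deviations are at most $\sqrt{NL}=o(\eta N)$. The priors are therefore separated.

Condition on the allocation $(n_i)$. It is independent of the permutation because the algorithm is non-adaptive. Given the permutation, the groups are independent. By Lemma 8, the bound (9) applies to each group with $\alpha_i=n_i\rho^2/\sqrt d$.

Now average over the permutation. By Maclaurin's inequality, the product of the $\alpha_i$ over a uniform set of $k$ arms has mean at most $\bar\alpha^k$, where $\bar\alpha=T\rho^2/(N\sqrt d)$. The $L^1$ distance between the transcript laws is at least $1/2$, so
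$$\frac12\le N\sum_{k>m}(L\bar\alpha)^k .$$
This forces $L\bar\alpha\ge\frac12N^{-1/(m+1)}$. Since $1/L\ge\eta$ and $1/(m+1)\le\sqrt{8\eta/\beta_0}$, the first claim follows. The second follows by taking $\eta=\log^{-2}N$, because a smaller $\eta$ only strengthens (2). ∎

### B.5 Proofs of Lemmas 8 and 9

*Lemma 8.* Part 1 follows from $\mathbb P(|\chi_d^2/d-1|>\beta)\le2e^{-d\beta^2/8}$ and a union bound. For part 2, the normalized sum of the pulls is sufficient. Its law is $\mathcal N(0,I)$ or $\mathcal N(0,(1+y)I)$, where $y=n\rho^2/d$. The divergence of the second from the first is $\frac d2(y-\log(1+y))\le dy^2/4$. Pinsker's inequality concludes. ∎

*Lemma 9.* The construction is a variant of that of Špalek (2008). Let $\mathcal X=\{0,2,3\}\cup\{i^2:1\le i\le m\}$, and set
$$w_x=\prod_{y\in\mathcal X\setminus\{x\}}(x-y)^{-1}.$$
These are divided-difference weights, so $\sum_xw_xP(x)=0$ for every polynomial $P$ of degree at most $m+1$. Direct computation gives
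$$\Big|\frac{w_{i^2}}{w_0}\Big|=\frac{12}{|i^2-2|\,|i^2-3|}\cdot\frac{(m!)^2}{(m-i)!\,(m+i)!}\le\frac{12}{|i^2-2|\,|i^2-3|},$$
and, for $x\in\{2,3\}$,
$$\Big|\frac{w_x}{w_0}\Big|=\frac6x\prod_{i=1}^m\frac{i^2}{|i^2-x|}.$$
The last product is bounded uniformly in $m$. Hence $\sum_x(1+x)|w_x|\le|w_0|/\beta_0$ for a universal $\beta_0$.

The positive and negative parts of $w$ have equal mass, which lies between $|w_0|$ and $|w_0|/\beta_0$. Normalize them. Let $\pi_1$ be the part containing $0$, and let $\pi_0$ be the other. These laws have the stated properties.

For (9), expand $\bigotimes_i\big(P_i^0+b_i(P_i^1-P_i^0)\big)$ over subsets $S\subseteq[L]$. The term indexed by $S$ is a signed measure of norm at most $\prod_{i\in S}\alpha_i$, with coefficient
$$\mathbb E\prod_{i\in S}b_i=\mathbb E\binom z{|S|}\Big/\binom L{|S|}\in[0,1].$$
For $|S|\le m$, this coefficient is the same under $\pi_0$ and $\pi_1$. Summing the remaining terms proves (9). ∎
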